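\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\eps{\varepsilon}

\begin{document}
\title{Geometry-Dependent Height Distributions\\ in Every Dimension\\
for Inviscid KPZ Growth with Gaussian Kicks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In one dimension the height distribution of a growing surface remembers
whether growth started from a seed or from a flat substrate. We prove the
same for every substrate dimension $d$, for the inviscid KPZ equation driven
by smooth Gaussian kicks of finite range. On a common scale the heights are
tight and non-degenerate. Along any sequence of times on which they converge,
flat seeds of dimension $0,1,\ldots,d$ produce $d+1$ distributions, no two of
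which agree up to shift and scale. Their means are strictly ordered and
negative, while the long-time increments have mean zero. An exact formula
recovers the dimension of the seed from the Laplace transforms. For $d\ge2$
the self-similar surface grown from a circular cone has a distribution which
changes with the inclination of the ray on its conical part. Convergence along
the full sequence of times is not proved.
\end{abstract}

\section{Introduction}

A surface in the KPZ class \cite{KPZ} is expected to forget the details of its
dynamical rules, but not its initial shape. For one-dimensional substrates
Pr\"ahofer and Spohn \cite{PS1,PS2} found three different random variables in
the scaling form $h\simeq vt+Ct^{1/3}\chi$. They belong to the droplet, the
flat substrate and stationary growth, and have the means $-1.77$, $-0.76$ and
$0$. For self-similar growth from deterministic data the class is decided by
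whether the macroscopic curvature vanishes. The identification of these laws
rests on exact formulas \cite{BDJ,BR}, and \cite{PS1} ends by asking for an
extension to higher dimensions.

There the evidence is numerical. For $d=2$ simulations show four subclasses:
sphere, cylinder, flat and stationary \cite{HH,OAF}, see the review \cite{T}.
Flat growth has been simulated up to $d=6$ \cite{AOF}. Rigorous results
without exact formulas come mostly from first-passage percolation. Power-law
lower bounds on the fluctuations \cite{NP} and the multiscale scheme of Basu,
Sidoravicius and Sly \cite{BSS} need planarity, which corresponds to $d=1$.
Armstrong and Bou-Rabee \cite{AB} obtain upper bounds in every dimension. We
know of no proof, for any model with $d\ge2$ at strong coupling, that two
geometries lead to different scaling distributions.

We study the inviscid KPZ equation with kicks at integer times \cite{B,BK},
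\begin{equation}\label{model}
 h(x,n)=\sup_{y\in\R^d}\big\{h(y,n-1)-\tfrac12|x-y|^2\big\}+V_n(x).
\end{equation}
The $V_n$, $n\in\Z$, are independent copies of a centered, stationary,
non-zero Gaussian field with smooth realizations, whose covariance vanishes for
$|x|\ge1$. These assumptions hold throughout, and $d\ge1$ is arbitrary.
Positive constants $c,C$ depend on $d$ and on the covariance.

In Section \ref{sec:droplet} we define a velocity $v$ and a height scale
$\sigma(t)$. The lateral scale is $w(t)=\sqrt{t\sigma(t)}$. A \emph{profile} is
a function $f:\R^d\to[-\infty,0]$ with $f(0)=0$, and we set
\[
 H_f(t)=h(0,t)-vt\qquad\text{for}\qquad h(x,0)=\sigma(t)f(x/w(t)).
\]
A \emph{seed} is a closed cone $K\subset\R^d$ with apex $0$, not necessarily
convex. It is identified with the profile equal to $0$ on $K$ and to $-\infty$
elsewhere, so that the initial condition does not depend on $t$. The droplet
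is $K=\{0\}$, the flat substrate is $K=\R^d$, and the seeds $\R^k$ in between
grow into cylinders.

\begin{theorem}\label{T1}
There is $\beta>0$ such that
\begin{equation}\label{reg}
 c\,(t/s)^\beta\le\sigma(t)/\sigma(s)\le(t/s)^{1/2},\qquad1\le s\le t.
\end{equation}
For all large $t$ and all profiles, $\E e^{c|H_f(t)|/\sigma(t)}\le C$ and
$\operatorname{Var}H_f(t)\ge c\,\sigma(t)^2$.
\end{theorem}

Thus every sequence of times tending to infinity has a subsequence along which
$H_f/\sigma$ converges in distribution to a non-degenerate $\chi_f$. Limits
which are compared are always taken \emph{along the same sequence}. Two laws
are of the same \emph{type} if they agree up to a shift and a positive scale
factor. We write $f\prec g$ if $f\le g$ everywhere and, for some $\eps>0$,
$f+\eps\le g$ on a ball at whose center $g$ is finite. This covers seeds
$K\subsetneq K'$, and continuous profiles $f\le g$ with $f\neq g$. Our main
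result is the following.

\begin{theorem}\label{T2}
(i) If $f\prec g$, then $\chi_f$ and $\chi_g$ are of different types, and
$\E\chi_f<\E\chi_g<0$. In particular the limits $\chi_k$ for the seeds $\R^k$
are of $d+1$ different types, and
\[
 \E\chi_0<\E\chi_1<\cdots<\E\chi_d<0 .
\]

(ii) Let $d\ge2$, $h(x,0)=-|x|$, and let $e_1$ be a unit vector. For $a>1$ the
variables $\big(h(ate_1,t)-(v+\frac12-a)t\big)/\sigma(t)$ are tight. Their
limits for any two different values of $a$ are of different types.

(iii) Let $h(x,0)=0$, and let $s$ be independent and uniform on
$\{S,\ldots,2S-1\}$, where $S/t\to\infty$. Then
$\big(h(0,s+t)-h(0,s)-vt\big)/\sigma(t)$ is tight. Every limit $\eta$ is
non-degenerate with $\E\eta=0$, so its law differs from that of every $\chi_f$.
\end{theorem}

By Theorem \ref{T1}, part (i) is also a statement about all large times. After
normalization to mean zero and variance one, the laws of $H_f(t)$ and $H_g(t)$
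stay a positive L\'evy distance apart. Part (ii) shows that the one-dimensional
classification by curvature does not carry over. The surface in (ii) is
self-similar and has exactly one vanishing principal curvature on all rays
considered, and yet it displays a continuum of types.

The difference between the classes can be measured without knowing the growth
exponent. Let $\psi_K(\lambda)=\log\E e^{\lambda\chi_K}$, and let $\psi_0$
refer to the droplet.

\begin{theorem}\label{T3}
If the intersection of the seed $K$ with the unit ball has box dimension
$\kappa$, then
\begin{equation}\label{dim}
 \lim_{\lambda\to\infty}
 \frac{\psi_K(\lambda)-\psi_0(\lambda)}{\log\psi_0(\lambda)}=\frac\kappa2 .
\end{equation}
Seeds of different box dimensions give limits of different types.
\end{theorem}

Sections \ref{sec:droplet} and \ref{sec:scale} establish the fluctuation scale
of the droplet. Section \ref{sec:flat} turns to the flat substrate, Sections
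\ref{sec:classes} and \ref{sec:dim} separate the geometries, and Section
\ref{sec:stat} treats stationary growth.

\section{The droplet}\label{sec:droplet}

Iterating (\ref{model}) gives a directed polymer at zero temperature. A path
from $a=(x,m)$ to $b=(y,n)$ is a sequence $\gamma_m=x,\ldots,\gamma_n=y$ with
weight
\[
 \sum_{i=m+1}^n\big(V_i(\gamma_i)-\tfrac12|\gamma_i-\gamma_{i-1}|^2-v\big).
\]
Let $G(a,b)$ be the maximal weight, with $G(a,a)=0$. Maximizers exist and are
chosen measurably. We have $G(a,b)\ge G(a,z)+G(z,b)$, with equality for $z$ on
a maximizer. For space-time points, $|a|$ and $|a-b|$ refer to the spatial
components, and $\gamma_i$ also denotes the point $(\gamma_i,i)$.

The centered droplet height is $G_t=G((0,0),(0,t))$. Its mean is superadditive.
It grows at most linearly, since summing over the unit cubes visited by a path
bounds $\E e^{G_t}$ by $C^t$. We fix $v\ge0$ by $\E G_t/t\to0$, so that
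$-vt\le\E G_t\le0$. Put
\[
 Q(a,b)=\frac{|a-b|^2}{2(n-m)},\qquad F(a,b)=G(a,b)+Q(a,b).
\]
The joint law of $F$ is invariant under translations and under the shears
$(x,n)\mapsto(x+nu,n)$. In particular $F(a,b)$ is distributed as $G_{n-m}$. For
a chain of points $z_0,\ldots,z_k$ we call
$\sum_iQ(z_i,z_{i+1})-Q(z_0,z_k)$ its \emph{excess}. It is shear invariant, and
so may be computed from the displacements relative to the chord.

Besides Gaussian concentration we use a theorem of Chen \cite[Theorem 1]{Chen}.
If $Y$ is a convex function of a standard Gaussian vector, with
$\E e^{\theta Y}<\infty$ for all $\theta>0$, then
$\theta^{-1}\log\E e^{\theta Y}$, extended by $\E Y$ at $0$, is convex on $\R$.
Approximating by maxima over finitely many paths, this applies to $G_t$. For
$\theta\ge0$ let
\[
 \Lambda(\theta)=\lim_{t\to\infty}t^{-1}\log\E e^{\theta G_t}
 =\sup_tt^{-1}\log\E e^{\theta G_t}.
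\]
$\Lambda$ is convex and unbounded, and $0\le\Lambda(\theta)\le C\theta^2$. By
Chen's theorem $\Lambda(\theta)/\theta$ is convex, hence
\begin{equation}\label{quad}
 \Lambda(\lambda\theta)\ge\lambda^2\Lambda(\theta),\qquad\lambda\ge1 .
\end{equation}
We define the increasing function $\sigma$ by $t\Lambda(1/\sigma(t))=1$. The
upper bound in (\ref{reg}) follows from (\ref{quad}).

For the lower bound we use an induction on an exponential moment, as in
\cite{AB}, along record scales, as in \cite{BSS}. Let $p\ge1$ be an integer.
\emph{Until $p$ is fixed in Section \ref{sec:scale}, no constant depends on
it.} Set
\[
 \|Y\|=\inf\{D:\E e^{p|Y|/D}\le e^p\},\qquad D(t)=\|G_t\|.
\]
Then $\E|Y|\le\|Y\|$ and $\P(|Y|\ge y\|Y\|)\le e^{p(1-y)}$. Also
$D(1)\ge c\sqrt p$, and $D(t)\le Ct\sqrt p$ by Gaussian concentration. A pair
$(t,D)$ is \emph{admissible} if
\[
 D(s)\le(s/t)^{1/p}D\qquad\text{for }1\le s\le5t .
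\]

\begin{lemma}\label{L1}
Let $(t,D)$ be admissible and $w=\sqrt{tD}$. There is a variable $Z\ge0$,
depending only on $V_1,\ldots,V_t$, such that $\P(Z>y)\le e^{-2py}$ and, for
all $a,b$ with times in $[0,t]$,
\begin{equation}\label{F}
 |F(a,b)|\le CD\big(1+Z+(|a|+|b|)/w\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $q=\lceil e^p\rceil$ and $q^J\le t<q^{J+1}$. For $0\le i\le J$ put
$D_i=e^{i-J}D$ and $w_i=(q^iD_i)^{1/2}$, and let $w_{-1}=w_0$. An
\emph{$i$-pair} has times in $q^i\Z\cap[-2t,3t]$, positions in
$w_i\Z^d\cup w_{i-1}\Z^d$, and duration at most $5\min(q^{i+1},t)$. It
satisfies $\|F\|\le CD_i$. Since $D_0\ge D(1)\ge c\sqrt p$, the supremum of
$|V_n-v|$ over a cube of side $w_0$ has norm at most
$C(1+w_0+\sqrt p)\le CD_0$.

The sum of $e^{-2p(|a|+|b|)/w}$ over all $i$-pairs is at most $e^{Cp(J-i+1)}$,
and similarly for the cubes. By a union bound, outside an event of probability
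$e^{-2py}$ all $i$-pairs obey
\begin{equation}\label{grid}
 |F(a,b)|\le CD_i\big(J-i+1+y+(|a|+|b|)/w\big),
\end{equation}
and the bound with $i=0$ holds for all pairs of duration one in $[-2t,3t]$.

Let $a,b$ have times $m<n$ in $[-2t,3t]$, with $n-m\le2t$. If $n-m\le2$, join
them by unit steps along the chord. Otherwise define
$m<m_0<\cdots<m_I<n_I<\cdots<n_0<n$, moving inwards from both ends to the next
multiple of $q^i$ for $i=0,1,\ldots$, with $I\le J$ maximal. At the times
$m_i,n_i$ round the chord to $w_{i-1}\Z^d$. The resulting chain consists of two
unit steps and, for each $i$, of at most two $i$-pairs of duration at least
$q^i$. Its excess is at most $C\sum_iD_i$. Summing (\ref{grid}) gives the lower
bound for $F(a,b)$ in (\ref{F}), with $y$ in place of $Z$.

For the upper bound let $0\le m<n\le t$ and $q^i\le n-m<q^{i+1}$. Prolong the
chord at both ends by a time between $q^i$ and $2q^i$, and round to an $i$-pair
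$a',b'$. Then
\begin{equation}\label{ext}
 F(a,b)\le F(a',b')-F(a',a)-F(b,b')+\text{excess}(a',a,b,b').
\end{equation}
The excess is at most $CD_i$, and the other terms have been bounded already.
Finally let $Z\ge0$ be the smallest number for which (\ref{F}) holds.
\end{proof}

We note two consequences. Absorbing the linear term into $Q$ gives
\begin{equation}\label{G}
 G(a,b)\le CD\big(1+Z+\min(|a|,|b|)/w\big)-\tfrac12Q(a,b).
\end{equation}
If $z$ lies on a maximizer from $a$ at time $0$ to $b$ at time $t$, then the
excess of $(a,z,b)$ equals $F(a,z)+F(z,b)-F(a,b)$. Therefore
\begin{equation}\label{wander}
 |z|^2\le C\big(w^2(1+Z)+|a|^2+|b|^2\big).
\end{equation}

Next we coarse grain, in the spirit of Alexander \cite{Al}. Let $(s,D)$ be
admissible, $w=\sqrt{sD}$, and $B_z=z+[0,w)^d$ for $z\in w\Z^d$. Put
\[
 G_n^*(z)=\sup_{x\in B_0,\,y\in B_z}G((x,0),(y,n)),\qquad
 S_n=\sum_z\E e^{\theta G_n^*(z)},\qquad\theta=c_0p/D .
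\]

\begin{lemma}\label{L2}
For a sufficiently small constant $c_0$,
\begin{align}
 &\E\Big(\sum_ze^{\theta G_s^*(z)}\Big)^2\le e^{Cp},\label{one}\\
 &\P(G_n^*(z)\ge y)\le2\,\P\big(G_{n+2s}\ge y-CD+|z|^2/4n\big),&&n\ge s,
 \label{box}\\
 &e^{n\Lambda(\theta)}\le S_n\le e^{Cp}(n/s)^{d/2}\,\E e^{\theta G_n},
 &&n\ge3s.\label{sub}
\end{align}
\end{lemma}

\begin{proof}
By (\ref{G}), $G_s^*(z)\le CD(1+Z)-D|z|^2/8w^2$. Since $\E e^{pZ}\le2$, this
gives (\ref{one}).

For (\ref{box}) let $a',b'$ be the points at times $-s$ and $n+s$ on the line
through $(0,0)$ and $(z,n)$. Apply Lemma \ref{L1}, sheared along this line, in
$[-s,0]$ and in $[n,n+s]$. With probability at least $\frac12$, independently
of $G_n^*(z)$, both variables $Z$ are at most $1$. Then (\ref{ext}) yields
$G_n^*(z)\le F(a',b')+CD-|z|^2/4n$.

Cutting paths at an intermediate time shows $S_{m+n}\le S_mS_n$. This gives the
first inequality in (\ref{sub}). The second follows from
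$S_n\le S_{n-2s}S_s^2$ by summing (\ref{box}) over $z$.
\end{proof}

We call $t$ a \emph{record} if $D(s)\le(s/t)^{1/p}D(t)$ for all $s\le t$. At a
record, upward fluctuations of size $D(t)$ are not too rare.

\begin{lemma}\label{L3}
If $t$ is a record, then $\P(G_r\ge cD(t))\ge e^{-Cp}$ for some $r\le t$.
\end{lemma}

\begin{proof}
Let $j$ be a large constant, $D=D(t)$, $D'=2e^{-j}D$ and
$s=\lceil te^{-jp}\rceil$. If $D\le C(j)\sqrt p$, take $r=1$ and use the
Gaussian tail. Otherwise, with $C(j)$ large, $s\le t/20$ and $(s,D')$ is
admissible. This follows from the record property if $t\ge e^{jp}$, and from
$D(r)\le Cr\sqrt p$ if $t<e^{jp}$. We apply Lemma \ref{L2} to $(s,D')$, so that
$\theta=c_0p/D'$. In the rest of the proof the constants do not depend on $j$.

Put $\pi=\max_{r\le t}\P(G_r\ge D')$ and $W=\sqrt{tD'}$. Let
$\bar n\in[t/2,t-2s]$ be a multiple of $s$. For $n=s,2s,\ldots,\bar n$ consider
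\[
 E_n=\{G_n^*(z)\ge D'(A-|z|/W)\text{ for some }z\}.
\]
For a suitable constant $A$, (\ref{box}) gives
\[
 \P(E_n)\le2\sum_z\P\big(G_{n+2s}\ge D'+|z|^2/8t\big)
 \le2\sum_z\min\big(\pi,e^{p-p|z|^2/8tD}\big)\le\sqrt\pi\,e^{Cjp}.
\]

Cut a long maximizer into successive pieces. A piece ends at the first duration
$n$ at which $E_n$, translated to the initial time and cube of the piece,
occurs, and at the latest at $\bar n$. Up to its last $s$ steps, the weight of
the piece is then at most $D'(A-|z'|/W)$, where $z'$ is the cube reached. Add
the cube-to-cube weight of the last $s$ steps, multiply by $\theta$,
exponentiate, and sum over $z'$ and over the final cube. By (\ref{one}) the
result $U_n$ has $\E U_n^2\le e^{Cjp}$.

We now sum over all sequences of durations and cubes, using the independence of
disjoint time intervals. A piece of duration $n<\bar n$ contributes the factor
$\E(U_n;E_n)\le\pi^{1/4}e^{Cjp}$. A piece of duration $\bar n$, and the final
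piece, contribute at most $e^{Cjp}$. Suppose that $\pi\le e^{-C'jp}$ with $C'$
large. Then the factors with $n<\bar n$ add up to less than $\frac12$. Hence
$\Lambda(\theta)\le(Cjp+\log2)/\bar n$, that is, $t\Lambda(\theta)\le Cjp$.

Let $\phi(\vartheta)=\vartheta^{-1}\log\E e^{\vartheta G_t}$. We have shown
$\phi(\theta)\le CjD'$. By (\ref{sub}) for the pair $(s,2D')$, also
$\phi(\theta/2)\ge-CjD'$. Chen's theorem gives
$\phi(-\theta)\ge4\phi(\theta/2)-3\phi(\theta)\ge-CjD'$. Thus
$\E e^{\theta|G_t|}\le e^{Cjp}$, and by Jensen's inequality $D\le Cje^{-j}D$.
This is false for large $j$. Therefore $\pi>e^{-C'jp}$.
\end{proof}

\section{The fluctuation scale}\label{sec:scale}

We have to exclude that the fluctuations stop growing over a long range of
scales. If they did, a favorable stretch could be inserted into the maximizer
so cheaply that the time of insertion cannot be inferred from the new
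environment. But the insertion leaves a step in the accumulated weight, which
reveals this time. Weighing the cost of a rare region against the number of
times at which it may occur is an idea of Junk and Lacoin \cite{JL}. Detecting
an insertion through averages over many scales is suggested by the rigidity
theory of point processes \cite{GP}.

\begin{proposition}\label{P}
For $p$ large enough there is $R$ such that every record $t$ is followed by
another record in $(t,Rt]$.
\end{proposition}

\begin{proof}
We choose large integers $k,M,M',p$ in this order. The constants $c,C$ depend
on none of them. Let $R=e^{3M'p}$ and assume that the claim fails at $t$. With
$D=D(t)$ we then have $D(s)\le(s/t)^{1/p}D$ for all $s\le Rt$.

Concatenating $CM$ copies of the event in Lemma \ref{L3} gives a time
$\tau\le CMt$ with $\P(G_\tau\ge MD)\ge e^{-CMp}$. Put $\ell=2k^3\tau$ and
$T=4^{M'p}\ell$. For large $p$ we have $\ell\le e^pt$ and $T\le e^{2M'p}t$.
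Hence $(\tau,eD)$, $(\ell,eD)$ and $(T,e^{2M'}D)$ are admissible.

From now on we measure time in units of $\tau$, weight in units of $MD$, and
length in units of $\sqrt{\tau MD}$. This preserves the form of $Q$ and turns
$D$ into $1/M$. The range of the covariance stays below $1$.

\medskip\noindent\emph{Step 1. The experiment.}
Let $\mathcal A$ be the event that some path from $(0,0)$ to $(0,1)$ inside the
tube $|x|\le C_1$ has weight at least $1$. By (\ref{wander}) and the tail of
$Z$, for large $C_1$,
\begin{equation}\label{A}
 \P(\mathcal A)\ge e^{-CMp},\qquad\P(Z>CM\,|\,\mathcal A)\le e^{-M}.
\end{equation}
Let $\gamma$ be the maximizer from $o=(0,0)$ to $\bar o=(0,T)$, and $L$ its
weight. Divide $(0,T]$ into $4^{M'p}$ \emph{slots} $(s-k^3,s+k^3]$.

The \emph{experiment at $s$} replaces the kicks in $(s,s+1]$ by an independent
sample conditioned on $\mathcal A$. The sample is sheared and translated so
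that the axis of the tube joins $\gamma_s$ to $\gamma_{s+1}$. Primes refer to
the new environment $V'$. Without the conditioning $V'$ would have the original
law. With it, $V'$ therefore has a density bounded by $e^{CMp}$.

\medskip\noindent\emph{Step 2. Most experiments are good.}
We call an experiment \emph{good} if, with positions measured from a suitable
point, the following hold.
\begin{itemize}
\item[(a)] $|\gamma_n|\le\eps$ and $|F(a,b)|\le\eps(1+|a|+|b|)$ for all times
in the closed slot.
\item[(b)] $|F'(a,b)|\le C+\eps(|a|+|b|)$ for all times in $[s,s+1]$.
\item[(c)] Every path from $o$ to $\bar o$ which avoids $|x|\le C_1+2$ during
$(s,s+1]$ has $V'$-weight at most $L+\eps$.
\end{itemize}
We claim that the experiment in a uniformly chosen slot is good with
probability at least $1-\eps$, where $\eps=\eps(k,M)\to0$ as $M\to\infty$.

Use cubes of side $w=\sqrt{2ek^3/M}$. Let $z_i$ be the cube of $\gamma$ at the
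start of slot $i$, and $\nu_i=|z_{i+1}-z_i|/w$. Let $Z_i$ be the variable of
Lemma \ref{L1} for this slot, centered at $z_i$. Let $\Xi$ be the supremum of
$\sum_i(Z_i-\nu_i)$ over all sequences of cubes starting at $0$. If $n_*$ is
the number of slots, then $\E e^\Xi\le C^{n_*}$ by independence. By (\ref{G}),
\[
 ML\le\sum_i\big(C+CZ_i-c\nu_i^2\big)
 \le C\Xi+\sum_i\big(C+C\nu_i-c\nu_i^2\big).
\]
Superadditivity gives $M\,\E L\ge-en_*$. It follows that
$\E\sum_i(\nu_i^2+Z_i)\le Cn_*$. So in a uniform slot $Z_i+\nu_i\le M^{1/4}$
with probability at least $1-CM^{-1/4}$. Measuring positions from $z_i$, (a)
now follows from (\ref{F}) and (\ref{wander}), and (b) from (\ref{F}) and
(\ref{A}).

Given (a), the paths in (c) see only values of the new kicks which are
independent of $\mathcal A$. We may therefore drop the conditioning. Let $L''$
be the maximal weight after this plain resampling. The pair $(L,L'')$ is
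exchangeable, and
\[
 L-L''\le F(\gamma_s,\gamma_{s+1})-F''(\gamma_s,\gamma_{s+1}).
\]
The first term is small by (a), and the second has absolute mean at most $e/M$.
Hence $L''-L$ is small with high probability, which proves the claim.

\medskip\noindent\emph{Step 3. Heavy paths pass close to $\gamma$.}
In a good experiment the inserted path improves on $\gamma$, since
\begin{equation}\label{gain}
 G'(\gamma_s,\gamma_{s+1})\ge G(\gamma_s,\gamma_{s+1})+1-3\eps .
\end{equation}
Consider any path from $o$ to $\bar o$ of $V'$-weight at least $L+\frac12$. Let
$a,z^-,z^+$ be its points at the times $s$, $s+1$, $s+1+k^2$. By (c) it has a
point $b$ with $|b|\le C$ during $(s,s+1]$. With $\gamma_\pm=\gamma_{s\pm k^3}$,
\begin{align*}
 G(o,a)+G(z^+,\bar o)
 &\le L+G(\gamma_-,\gamma_+)-G(a,\gamma_+)-G(\gamma_-,z^+)\\
 &\le L+C+(|a|^2+|z^+|^2)/k^3+\eps(|a|+|z^+|).
\end{align*}
By (a) and (b), the $V'$-weight between $a$ and $z^+$ is at most
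\[
 C+C\eps(|a|+|z^-|+|z^+|)-\tfrac12|a-b|^2-\tfrac12|b-z^-|^2
 -|z^+-z^-|^2/2k^2 .
\]
For large $k$ and $\eps\le1/k$ the total is thus at most
$L+C-c(|z^-|^2+|z^+|^2/k^2)$. We conclude that $L\le L'\le L+C$, and that
$|z^-|\le C$ and $|z^+|\le Ck$.

Let $z=\gamma_{s+1+k}$. It lies within distance $C$ of the chord from $z^-$ to
$z^+$, so the excess of $(z^-,z,z^+)$ is at most $C/k$. By (a),
\begin{equation}\label{switch}
 G(z^-,z^+)-G(z^-,z)-G(z,z^+)\le C/k+Ck\eps\le\tfrac14 .
\end{equation}

\medskip\noindent\emph{Step 4. The time of insertion is hidden.}
Divide $(0,T]$ repeatedly into quarters. This gives a tree of \emph{windows} of
depth $M'p$, whose leaves are the slots. The children of $I$ are
$I_1,\ldots,I_4$ in temporal order. An \emph{average over windows} is uniform
over the generations $0,\ldots,M'p-1$ and then within the generation.

Let $\zeta$ be $\lfloor10(L'-L)\rfloor$, truncated to the bounded range which
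it has in good experiments. Let $P_I$ be the law of $(V',\zeta)$ for a uniform
slot in $I$. All $P_I$ have a density at most $e^{CMp}$ with respect to one
probability measure, and $P_I=\frac14\sum_jP_{I_j}$. The mean relative
entropies of a child with respect to its parent telescope over the generations,
so their sum is at most $CMp$. By Pinsker's inequality, the total variation
distance between $P_{I_1}$ and $P_{I_3}$, averaged over windows, is at most
$C\sqrt{M/M'}$.

\medskip\noindent\emph{Step 5. The accumulated weight has no steps.}
In the original environment put, for $m\le r$,
\[
 \Psi(m,r)=G(o,\gamma_m)+\max_yG(\gamma_m,(y,r)).
\]
$\Psi$ decreases in $m$, and lies between $L-G(\gamma_r,\bar o)$ and
$\max_yG(o,(y,r))$. By Lemma \ref{L1} for $[0,T]$ we have
$|\Psi|\le B=Ce^{2M'}(1+Z)$. Let $\Psi^-(I)$ be the mean of $\Psi(m,r)$ over
$r\in I$, with $m$ the left end of $I$. Let $\Psi^+(I)$ be the same mean with
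$m$ the left end of the parent of $I$. Set
\[
 \operatorname{osc}(I)=\max_j\Psi^+(I_j)-\min_j\Psi^-(I_j).
\]
Fix the environment and descend the tree at random through $I^0,I^1,\ldots$.
Then $\Psi^-(I^0),\Psi^+(I^1),\Psi^-(I^1),\Psi^+(I^2),\ldots$ is a
supermartingale bounded by $B$. Its squared increments have expected sum at
most $4B^2$. Hence $\E\operatorname{osc}(I)$, averaged over windows, is at most
$Ce^{2M'}/\sqrt{M'p}$, which is small for large $p$.

\medskip\noindent\emph{Step 6. Contradiction.}
By Steps 2, 4 and 5 there is a window $I$, and a coupling of two experiments at
uniform slots $s_1\in I_1$ and $s_2\in I_3$, such that the following has
positive probability. The two experiments produce the same $(V',\zeta)$, both
are good, and both original environments have
$\operatorname{osc}(I)\le\frac1{10}$. We label their quantities by $1$ and $2$.

Since $\zeta$ agrees, $|L_1-L_2|\le\frac1{10}$. By (\ref{gain}), $\gamma^2$
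with its inserted stretch has $V'$-weight at least $L_1+\frac12$. Step 3 for
the first experiment thus gives (\ref{switch}), with $z^\pm$ on $\gamma^2$ and
$z$ on $\gamma^1$. Note that all three environments agree during
$(s_1+1,s_2]$. Let $\Phi(r)=\max_yG'(z,(y,r))$, and let $\Phi_j$ be its mean
over $I_j$.

After time $s_1+1$, $V'$ is the first environment. So $\Phi(r)$ equals
$\Psi_1(s_1+1+k,r)$ up to a constant, and $\Phi_4-\Phi_2\le\frac1{10}$.

Outside $(s_2,s_2+1]$, $V'$ is the second environment. Therefore
\begin{align*}
 \Phi(r)&\le\Psi_2(s_1+1,r)-G_2(o,z^-)-G(z^-,z),&&r\in I_2,\\
 \Phi(r)&\ge\Psi_2(s_2+1,r)-G_2(o,z^+)+G(z,z^+)+1-3\eps,&&r\in I_4.
\end{align*}
For the second line we go from $z$ to $z^+$, follow $\gamma^2$, and use
(\ref{gain}). Since $G_2(o,z^+)-G_2(o,z^-)=G(z^-,z^+)$, (\ref{switch}) gives
$\Phi_4-\Phi_2\ge1-3\eps-\frac14-\frac1{10}$. This is a contradiction.
\end{proof}

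We now fix such a $p$, let constants depend on it, and put $\beta=1/p$. At a
record, Lemma \ref{L3} gives $t\Lambda(\theta)\ge c\theta D(t)-C$, hence
$D(t)\le C\sigma(t)$. Since $1$ is a record, every interval $[5t,5Rt]$ contains
one. With the upper bound in (\ref{reg}) it follows that
\begin{equation}\label{adm}
 (t,C\sigma(t))\text{ is admissible for every }t .
\end{equation}
Conversely, if $(s,D)$ is admissible, then
$s\Lambda(c_0p/D)\le\log S_s\le C$, and $\sigma(s)\le CD$ by (\ref{quad}). For
$s\le t$ we may take $D=C(s/t)^\beta\sigma(t)$, by (\ref{adm}). This proves
(\ref{reg}).

Let $\theta>0$ be small. By (\ref{reg}), $\Lambda(\theta)>0$, and
\begin{equation}\label{doub}
 \Lambda(\lambda\theta)\le C\lambda^{1/\beta}\Lambda(\theta)
 \qquad\text{if }\lambda\ge1,\ \Lambda(\lambda\theta)\le1 .
\end{equation}
Moreover Lemma \ref{L2} applies with $D=c_0p/\theta$ and
$s=\lfloor c/\Lambda(\theta)\rfloor$. It yields
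\begin{equation}\label{low}
 \E e^{\theta G_t}\ge cN^{-d/2}e^N\qquad\text{if }N=t\Lambda(\theta)\ge1 .
\end{equation}
Take $\theta=\lambda/\sigma(t)$ with $\lambda$ a large constant, so that
$N\ge\lambda^2$. Then $\E e^{\theta G_t}\ge2e^\lambda$, while
$\E e^{2\theta G_t}\le C$ by (\ref{doub}). The Paley-Zygmund inequality gives
\begin{equation}\label{up}
 \P(G_t\ge\sigma(t))\ge c\qquad\text{for large }t .
\end{equation}

\section{Flat substrate}\label{sec:flat}

Let $H(x,t)=\max_yG((y,0),(x,t))$ be the centered height for the flat
substrate, and $H(t)=H(0,t)$. By (\ref{adm}) and (\ref{G}), every profile
satisfies
\begin{equation}\label{sandwich}
 -C\sigma(t)(1+Z)\le G_t\le H_f(t)\le H(t)\le C\sigma(t)(1+Z).
\end{equation}
Let $X$ maximize $\Gamma(x)=G((x,m),(0,m+n))$. Then
\begin{equation}\label{super}
 H(m+n)\ge H(X,m)+\Gamma(X).
\end{equation}
By spatial stationarity the terms on the right are independent copies of $H(m)$
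and $H(n)$. Thus $\E H(t)$ and $\log\E e^{\theta H(t)}$ are superadditive. The
first has growth rate $0$ by (\ref{sandwich}). For small $\theta$ the second
has growth rate $\Lambda(\theta)$, by (\ref{sub}) and
$\E e^{\theta H(n)}\le S_n$. Hence
\begin{equation}\label{flat}
 \E H(t)\le0,\qquad\E e^{\theta H(t)}\le e^{t\Lambda(\theta)} .
\end{equation}
The moment bound of Theorem \ref{T1} follows from (\ref{sandwich}). The
variance bound follows from $\E H_f\le0$ and (\ref{up}). This completes the
proof of Theorem \ref{T1}.

To make inequalities between geometries strict, we show that a short time
interval can single out any prescribed place. In the remainder of this section,
and in the next, times, weights and lengths are measured in units of $t$,
$\sigma(t)$ and $w(t)$.

\begin{lemma}\label{L4}
Given $A\ge1$ and $r>0$ there are $\delta\in(0,\frac12)$ and $c'>0$ with the
following property. For large $t$ and $\tau=\lfloor\delta t\rfloor/t$, with
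probability at least $c'$ we have $G((0,0),(0,\tau))\ge A$ and
\begin{equation}\label{peak}
 G((y,0),(z,\tau))\le C(1+|y|)-\tfrac14|z-y|^2
 \qquad\text{whenever }\max(|y|,|z|)\ge r .
\end{equation}
Here $C$ does not depend on $A$ and $r$.
\end{lemma}

\begin{proof}
Divide $[0,\tau]$ into $n=\lceil4A^2/\delta\rceil$ nearly equal parts. By
(\ref{reg}) each has a height scale at least $\sqrt{\delta/4n}\ge A/n$. By
(\ref{up}), $\pi=\P(G((0,0),(0,\tau))\ge A)\ge e^{-CA^2/\delta}$.

The interval $[0,\tau]$ has a height scale at most $C\delta^\beta$. Let
$\mathcal B$ be the event that its variable $Z$ is at most
$\delta^{-1-\beta/2}$. For small $\delta$, $\P(\mathcal B^c)\le\pi/10$. On
$\mathcal B$ the positive term in (\ref{G}) is $o(1/\delta)$ as long as
$\min(|a|,|b|)\le r$, whereas a displacement $r/4$ costs $Q\ge r^2/32\delta$.
For small $\delta$ this has two consequences on $\mathcal B$. First, a path
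from $(0,0)$ to $(0,\tau)$ which leaves $|x|\le r/4$ has negative weight.
Second, a path with endpoints as in (\ref{peak}) which visits $|x|\le r/2$ has
weight at most $-\frac14|z-y|^2$, as one sees by splitting it at the visit.

Let $\mathcal A$ be the event that a path from $(0,0)$ to $(0,\tau)$ inside
$|x|\le r/4$ has weight at least $A$. Then $\P(\mathcal A)\ge0.9\pi$. Let
$\mathcal A'$ be the event that all paths avoiding $|x|\le r/2$ obey the bound
in (\ref{peak}). By (\ref{G}) for $[0,1]$, $\P(\mathcal A')\ge\frac12$. For
large $t$ the two events are independent. So
$\mathcal A\cap\mathcal A'\cap\mathcal B$ has probability at least $0.35\pi$.
\end{proof}

As a first application we show that, for large $t$ and in the original units,
\begin{equation}\label{neg}
 \E H(t)\le-c\,\sigma(t).
\end{equation}
Consider (\ref{super}) with $m=n=1$ in rescaled time. By Lemma \ref{L1}, with
probability at least $\frac12$ we have $|X|\le C_2$ and
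$\Gamma(X)-\Gamma(y_0)\le C$, where $y_0$ is a fixed point with $|y_0|=C_2+1$.
Also with probability at least $\frac12$, $|H(y,1-\tau)|\le C(1+|y-y_0|)$ for
all $y$. In $[1-\tau,1]$ we impose the event of Lemma \ref{L4}, centered at
$y_0$, with $r=1$.

The three events are independent. Together they give $H(y_0,1)\ge A-C$ and
$H(X,1)\le C$. For large $A$, the path through $y_0$ shows that the two sides
of (\ref{super}) then differ by at least $1$. In the original units this means
$2\E H(t)\le\E H(2t)-c\sigma(t)$, and (\ref{neg}) follows from (\ref{flat}).

\section{Distinct classes}\label{sec:classes}

We first observe that two limits of the same type are equal in law. Fix a large
$\lambda$ and take $\theta=\lambda/\sigma(t)$. For large $t$, (\ref{quad}) and
(\ref{doub}) give $\lambda^2\le N\le C\lambda^{1/\beta}$. The bounds
(\ref{low}) and (\ref{flat}) pass to the limit, since (\ref{flat}) at $2\theta$
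provides uniform integrability. With $\psi_f(\lambda)=\log\E e^{\lambda\chi_f}$
we obtain, for any two profiles,
\begin{equation}\label{psi}
 \psi_f(\lambda)\ge\lambda^2/2,\qquad
 |\psi_f(\lambda)-\psi_g(\lambda)|\le C\log\lambda .
\end{equation}
Suppose that $\chi_g$ is distributed as $\alpha\chi_f+\mu$. Exchanging $f$ and
$g$ if necessary, $\alpha\ge1$. By convexity,
\[
 \psi_g(\lambda)=\psi_f(\alpha\lambda)+\mu\lambda
 \ge\alpha\psi_f(\lambda)+\mu\lambda .
\]
Then (\ref{psi}) forces first $\alpha=1$ and then $\mu=0$.

Now let $f\prec g$. Thus $f+\eps\le g$ on the ball of radius $r$ around some
$y_0$, and $g(y_0)$ is finite. Put $\Gamma(y)=G((y,0),(0,1))$, so that
$H_f=\sup(f+\Gamma)$. In $[0,\tau]$ impose the event of Lemma \ref{L4},
centered at $y_0$. Independently, with probability at least $\frac12$,
\[
 G((y_0,\tau),(0,1))\ge-C',\qquad
 G((z,\tau),(0,1))\le C'-\tfrac18|z-y_0|^2\quad\text{for all }z .
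\]
Here $C'$ depends on $y_0$ but not on $A$. On both events
$\Gamma(y_0)\ge A-C'$, while outside the ball $\Gamma$ is bounded above
independently of $A$. For large $A$, the supremum of $f+\Gamma$ outside the ball
is thus at most $g(y_0)+\Gamma(y_0)-\eps$. Inside the ball it is at most
$H_g-\eps$ by assumption.

So $H_f\le H_g$ always, and $H_f\le H_g-\eps$ with a probability bounded away
from zero. Hence $\E\chi_f<\E\chi_g$, and the types differ. Together with
(\ref{neg}) this proves Theorem \ref{T2}(i).

For part (ii) we return for a moment to the original units. Write the starting
point of a path as $x=(a-1)te_1+w(t)y$. Then
\[
 -|x|-\frac{|ate_1-x|^2}{2t}
 =\Big(\frac12-a\Big)t-\sigma(t)\frac{|y|^2}2-(|x|-x\cdot e_1).
\]
By shear invariance, $h(ate_1,t)-(v+\frac12-a)t$ is distributed as
$H_{f_t}(t)$, with the profile $f_t(y)=-(|x|-x\cdot e_1)/\sigma(t)$. Tightness
follows from Theorem \ref{T1}. Since $w(t)/t\to0$, $f_t$ converges locally
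uniformly to
\[
 f^a(y)=-\frac{|y|^2-(y\cdot e_1)^2}{2(a-1)} .
\]
By (\ref{G}) and (\ref{sandwich}), only $|y|^2\le C(1+Z)$ contributes to the
supremum, for any profile. Hence $(H_{f_t}-H_{f^a})/\sigma\to0$ in probability.
For $d\ge2$ and $a<a'$ we have $f^a\prec f^{a'}$, so (ii) follows from (i).
Note also that $f^a$ lies strictly between the seeds $\R e_1$ and $\R^d$. None
of these rays therefore belongs to the cylindrical class $\chi_1$ or to the
flat class $\chi_d$.

\section{The dimension of the seed}\label{sec:dim}

We use the original units. Let $\mathcal N(\eps)$ be the largest size of an
$\eps$-separated subset of $K\cap\{|x|\le1\}$. It satisfies
$\mathcal N(\eps/i)\le Ci^d\mathcal N(\eps)$ for $i\ge1$. We show that, for
small $\theta$ and large $N=t\Lambda(\theta)$,
\begin{equation}\label{pref}
 \log\E e^{\theta H_K(t)}
 =N-\frac d2\log N+\log\mathcal N(N^{-1/2})+O(\log\log N).
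\end{equation}
Write $\Lambda=\Lambda(\theta)$, $m_n=\E e^{\theta G_n}$ and
$W=\sqrt{t/\theta}$.

For the lower bound we use that the exponential moment comes from rare events,
and that for separated starting points these events hardly overlap. Let
$k=\lceil4d\log N/\Lambda\rceil\le t/2$ and $\rho=w(k)\log N$. Since
$w(1/\Lambda)=W/\sqrt N$, (\ref{reg}) gives $3\rho\le WN^{-1/2}\log^2N$. So we
can choose
\[
 J=\mathcal N(N^{-1/2}\log^2N)\le CN^{d/2}
\]
points $x_j\in K$ with $|x_j|\le W$, at mutual distance at least $3\rho$. Let
$\theta^{-1}\log Y_j$ be the maximal weight from $(x_j,0)$ to $(x_j,k)$ among
paths staying within distance $\rho$ of $x_j$. The $Y_j$ are independent and
identically distributed.

By (\ref{wander}), the unrestricted maximizer leaves this tube with probability
at most $e^{-c\log^2N}$. By the Cauchy-Schwarz inequality and (\ref{doub}),
$m_k-\E Y_j\le N^Ce^{-c\log^2N}\le1$. Hence (\ref{low}) gives
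$\E Y_j\ge ce^{k\Lambda}(\log N)^{-d/2}$. The event
$\mathcal E_j=\{Y_j\ge\frac12\E Y_j\}$ carries at least half of $\E Y_j$. By
(\ref{quad}), $\E Y_j^{1/2}\le e^{k\Lambda/4}$, and therefore
\[
 \P(\mathcal E_j)\le Ce^{-k\Lambda/4}(\log N)^{d/4}\le\frac1{2J}.
\]

Let $n\ge t$. On the event that $\mathcal E_j$ occurs and no other
$\mathcal E_i$ does, we bound $H_K(n)$ below by the path through $(x_j,0)$ and
$(x_j,k)$. These events are disjoint. The rest of the path is independent of
them and contributes at least $e^{-1}m_{n-k}$. Thus
\begin{equation}\label{many}
 \E e^{\theta H_K(n)}\ge cJ\,m_{n-k}\,e^{k\Lambda}(\log N)^{-d/2},
 \qquad n\ge t .
\end{equation}
With $n=t$ and (\ref{low}), this is the lower bound in (\ref{pref}).

For the upper bound use Lemma \ref{L2} with $s=\lfloor c/\Lambda\rfloor$. Its
cubes have a side of order $W/\sqrt N$. As $K$ is a cone, at most
$Ci^d\mathcal N(N^{-1/2})$ of them meet $K\cap\{|x|\le iW\}$. Summing
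(\ref{box}) over the cubes which meet $K$ gives
\[
 \E e^{\theta H_K(t)}\le C\mathcal N(N^{-1/2})\,m_{t+2s}.
\]
To bound $m_{t+2s}$, apply (\ref{many}) to the seed $\R^d$ with $n=t+2s+k$, and
compare with (\ref{flat}). This gives $m_{t+2s}\le e^NN^{-d/2}(\log N)^C$ and
completes the proof of (\ref{pref}).

Finally put $\theta=\lambda/\sigma(t)$. For fixed large $\lambda$ we pass to a
further subsequence along which $N$ converges to some $N(\lambda)\ge\lambda^2$.
Then (\ref{pref}) yields
\[
 \psi_K(\lambda)-\psi_0(\lambda)
 =\log\mathcal N\big(N(\lambda)^{-1/2}\big)+O(\log\log N(\lambda)),
\]
while $\log\psi_0(\lambda)=\log N(\lambda)+o(1)$. Since
$\log\mathcal N(\eps)/\log(1/\eps)\to\kappa$, we obtain (\ref{dim}). Different
box dimensions therefore give different laws, and by Section \ref{sec:classes}
different types. This proves Theorem \ref{T3}.

\section{Stationary growth}\label{sec:stat}

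As in \cite{PS1}, stationary growth is understood as the regime reached after a
long time. Let $\eta_t=H(s+t)-H(s)$, with $s$ as in Theorem \ref{T2}(iii). The
average over $s$ telescopes, so
\[
 |\E\eta_t|\le Ct\sigma(S)/S\le C\sigma(t)\sqrt{t/S}.
\]
Also $\eta_t\ge G((0,s),(0,s+t))$. This controls the lower tail and gives
$\P(\eta_t\ge\sigma(t))\ge c$. It remains to bound the upper tail uniformly in
$s\ge t$. We use Newman's straightness argument \cite{N}.

Put $T=s+t$ and $t_j=2^jt$, and let $t_J\le T<t_{J+1}$. For $1\le j\le J$ let
$a_j$ be the point at time $T-t_j$ on the maximizer for $H(T)$, and let
$y_j=|a_j|/w(t_j)$. Let $Z_j$ be the variable of Lemma \ref{L1} for
$[T-t_{j+1},T]$. Splitting the maximizer at $a_J$, and comparing (\ref{G}) with
$H(T)\ge G_T$, gives $y_J^2\le C(1+Z_J)$.

For $j<J$ the excess of $(a_{j+1},a_j,(0,T))$ is
$|a_j-\frac12a_{j+1}|^2/t_j$. By (\ref{F}) it is at most
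$C\sigma(t_j)(1+Z_j+y_j+y_{j+1})$. Since $w(t_{j+1})\le2^{3/4}w(t_j)$, we get
\[
 y_j\le2^{-1/4}y_{j+1}+C\sqrt{1+Z_j+y_j+y_{j+1}},
\]
and hence $y_j\le0.9\,y_{j+1}+C\sqrt{1+Z_j}$. Iterating,
\[
 \eta_t\le G(a_1,(0,T))-G(a_1,(0,s))\le C\sigma(t)(1+Z_1+y_1^2)
 \le C\sigma(t)\sum_{j=1}^J0.9^j(1+Z_j).
\]
Thus $\eta_t/\sigma(t)$ has a bounded exponential moment. Its limits are
centered and non-degenerate, whereas $\E\chi_f<0$ by (\ref{neg}). This proves
Theorem \ref{T2}(iii).

\section{Conclusions}

For the inviscid KPZ equation with Gaussian kicks, the memory of the initial
geometry persists in every dimension, and it can be established without an
exact solution. For $d=2$ the four subclasses seen in simulations have four
different limit laws along any common convergent sequence. The three with
deterministic data differ even after a free choice of shift and scale. We have
separated the stationary law from them only through its mean. From $d=2$ on,
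self-similar growth from deterministic data produces a continuum of types, so
the number of vanishing curvatures does not determine the class.

We have not shown that $\sigma(t)$ is asymptotically a power, that the limits
are independent of the sequence of times, or that other models share them. Our
proofs use the exact shear invariance and the Gaussian convexity of
(\ref{model}). Substitutes for these two properties would be needed to treat
polynuclear growth itself.

\end{document}
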